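# On what a limited number of treatment switches reveals about individual effects on the hazard

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each subject's hazard depends on a binary time-varying treatment only through its current level, but depends arbitrarily on unmeasured heterogeneity (frailty). The observed hazard then typically depends on the treatment history. Earlier work treated this as an obstacle to current-treatment Cox models, and regarded the treatment-frailty interaction behind it as unverifiable. We ask how much of the interaction can be recovered from the history dependence when subjects switch treatment at most $k$ times, and we give an exact answer. If the frailty-specific hazards are smooth in time, the data identify the first $\lfloor (k+2)^2/4\rfloor-1$ moments of the individual hazard difference, that is, $1,3,5,8,11,\dots$ moments for $k=1,2,3,4,5,\dots$. If the hazards may jump, the data identify the first $k$ moments. In both cases nothing more about this distribution is identified: any two compactly supported distributions sharing these moments arise from models with identical observed data. The worst-case ambiguity in Wasserstein distance is therefore of order $k^{-2}$ with smoothness and $k^{-1}$ without. Thus, under smoothness, a single treatment course with a variable start and end reveals the variance and skewness of individual effects, although no subject has more than one event. No finite number of switches identifies the proportion of subjects who are harmed.

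## 1 Introduction

Regression models for time-varying treatments often let the hazard depend on current treatment alone (Hernán et al., 2000). This is the Markov property. It may be plausible for an individual subject, for instance when a drug acts quickly and leaves no lasting effect. Sjölander (2020) pointed out that it is usually lost on averaging over frailty, because different treatment histories select different survivors. Knudsen et al. (2025) studied the problem in continuous time and tied the preservation of the Markov property to the absence of treatment-frailty interaction on the additive hazard scale. They described this condition as one that observed data cannot verify.

If interaction makes the observed hazard depend on history, then the history dependence carries information about the interaction. The amount of information should depend on which histories occur. A delayed-start design has one switch per subject, a single treatment course has two, and a crossover design may have several. We therefore ask: *if subjects switch at most $k$ times, what can be learned about the distribution of individual effects on the hazard?*

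Existing results lie on either side of this question. With a baseline treatment, a heterogeneous additive effect cannot be told apart from a homogeneous effect that changes over time (Post et al., 2024), and without further structure even the presence of frailty is untestable (Liu, 2026). Positive results are available when frailty multiplies the hazard, using variation in covariates (Elbers & Ridder, 1982), in their time paths (Brinch, 2007), or in the timing of treatment (Abbring & van den Berg, 2003). Gaure et al. (2010) study the estimation of heterogeneous effects in such models by simulation. Closest in form are results for linear random coefficient models, where $j+1$ regressor values are necessary and sufficient for identifying the moments of order $j$ (Hermann & Holzmann, 2025; Botosaru & Powell, 2026). We know of no earlier result relating the number of treatment switches to what is identified.

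We allow every subject an arbitrary pair of hazard functions, one for each treatment level. One might expect each switch to yield one moment of the effect distribution, and we show that this is exactly right when hazards may jump. For smooth hazards the number of moments grows quadratically. With $m$ starts and $n$ stops it is $(m+1)(n+1)-1$. We also prove a converse in each case, by constructing observationally equivalent models for every pair of distributions with matching moments.

Section 2 defines the model and the target distribution. Section 3 states the main result and relates it to the Markov property. Section 4 draws consequences for other summaries of the effect distribution, and Section 5 gives an example that can be checked by hand. Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Notation and preliminaries

We follow the setting of Knudsen et al. (2025), with no covariates and no confounding. Follow-up is the interval $[0,\tau]$, the event time is $T$, and the treatment $A(t)$ is binary.

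### 2.1 Individual effects on the hazard

The frailty $Z$ takes values in an arbitrary measurable space, so it may be a number, a vector or an entire latent trajectory. Throughout we assume the conditional Markov property
$$
\lambda(t\mid \bar a(t),z)=h(t,a(t-),z),
$$
where $h\ge 0$ is measurable and $\bar a(t)$ is the treatment history before $t$. A *model* consists of $h$ and the distribution of $Z$. We consider two classes of models.

- In the **right-continuous class**, $h$ is bounded and right-continuous in $t$.
- In the **smooth class**, $h$ is infinitely differentiable in $t$, and $h$ and each of its derivatives are bounded uniformly in $(t,a,z)$.

The bounds may vary from model to model. The individual effect at time $t$ is
$$
\Delta(t,z)=h(t,1,z)-h(t,0,z).
$$
We write $\Delta(t)=\Delta(t,Z)$, $H_a(t)=\int_0^t h(u,a,Z)\,du$ and $D=H_1-H_0$.

Our target is the distribution $\mu_t$ of $\Delta(t)$ among those who would survive to $t$ without treatment:
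$$
\int f\,d\mu_t=\frac{E\{e^{-H_0(t)}f(\Delta(t))\}}{E\{e^{-H_0(t)}\}}. \tag{1}
$$
These are the subjects for whom starting treatment at $t$ is an option. At $t=0$ they form the whole population. There is no additive treatment-frailty interaction at time $t$ precisely when $\mu_t$ is a point mass.

### 2.2 Treatments with at most $k$ switches

**Assumption 1.** All subjects begin untreated. The hazard of switching treatment, given the history and $Z$, does not depend on $Z$. It is integrable and positive until the $k$th switch, and zero afterwards.

The second condition is local independence (Didelez, 2008). For switching times $0\le s_1\le\dots\le s_k\le v\le\tau$, let $S(v\mid s)$ be the probability of surviving to $v$ when treatment is set to switch at these times. Put $\varepsilon_i=(-1)^{i-1}$, and let $b=\sum_{i=1}^k\varepsilon_i\in\{0,1\}$ be the final treatment level. Integrating the hazard along the history gives
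$$
S(v\mid s)=E\exp\Big(-H_b(v)+\sum_{i=1}^k\varepsilon_iD(s_i)\Big). \tag{2}
$$
Histories with fewer switches are included by setting the unused $s_i$ equal to $v$.

Under Assumption 1, the likelihood of being alive at $v$ with a given history is $S(v\mid s)$ times a positive factor determined by the switching hazard (Andersen et al., 1993, Section II.7). The switching hazard is observable and $S$ is continuous, so the observed distribution determines $S$. Conversely, the observed event hazard is $-\partial_v\log S$, so $S$ and the switching hazard determine the observed distribution. This motivates the following definition.

**Definition 1.** Two models are *$k$-equivalent* if they have the same function $S$ in (2). Two distributions $\mu$ and $\mu'$ are *indistinguishable at time $t$* in a class if the class contains two $k$-equivalent models, one with $\mu_t=\mu$ and one with $\mu_t=\mu'$.

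## 3 Treatment switches and identified moments

We first explain why there is more than one natural answer. Differentiating (2) in $s_i$ brings down a factor $\pm\Delta(s_i)$. If we differentiate once in each of $j\le k$ switching times and let them all approach $t$, we obtain the $j$th moment of $\mu_t$. This gives $k$ moments.

Differentiating twice in $s_i$ brings down $\Delta(s_i)^2\pm\Delta'(s_i)$. A higher power of the effect appears, but it is mixed with the slope of the effect. This resembles the familiar mixing of variance and individual trend in the slope of a population hazard (Vaupel & Zhang, 2010). However, the slope enters with opposite signs at a start and at a stop of treatment, so it can sometimes be cancelled. The following theorem shows exactly how far such cancellations can be taken.

**Theorem 1.** *Let $k\ge1$ and $t\in[0,\tau)$, and define*
$$
M=\begin{cases} k & \text{in the right-continuous class},\\[2pt] \lfloor (k+2)^2/4\rfloor-1 & \text{in the smooth class}.\end{cases}
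$$
*For compactly supported probability distributions $\mu$ and $\mu'$ on $\mathbb R$, the following statements are equivalent:*

1. *$\mu$ and $\mu'$ are indistinguishable at time $t$ in the given class.*
2. *$\int x^j\,d\mu=\int x^j\,d\mu'$ for $j=1,\dots,M$.*

The implication $1\Rightarrow2$ is proved in Appendix A and the converse in Appendix B. Table 1 lists some values of $M$.

| Switches $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| Right-continuous class | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
| Smooth class | 1 | 3 | 5 | 8 | 11 | 15 | 35 |

*Table 1: The number of identified moments of the individual effect.*

The quadratic count has an algebraic source. There are
$$
m=\lceil k/2\rceil\ \text{ starts and }\ n=\lfloor k/2\rfloor\ \text{ stops},\qquad (m+1)(n+1)=\lfloor (k+2)^2/4\rfloor .
$$
When (2) is expanded around $t$, the $r$th derivative of $D$ is multiplied by the signed power sum $\sum_i\varepsilon_i(s_i-t)^r$. Powers of $\Delta$ can be separated from its derivatives as long as products of these power sums are linearly independent. The first dependence occurs in degree $(m+1)(n+1)$.

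The converse needs a different argument, since the two models must agree for all switching times and not merely to a finite order. The smooth models we construct are real analytic in time, so assuming analyticity would identify nothing further.

**Remark 1.** For a single treatment course the three moments have simple forms. In a smooth model with $k=2$, let $\ell=\log S(v\mid s_1,s_2)$ and $\partial_i=\partial/\partial s_i$. The mean, variance and third central moment of $\mu_t$ are, respectively,
$$
\partial_1\ell,\qquad -\partial_1\partial_2\ell,\qquad \tfrac12(\partial_2-\partial_1)\partial_1\partial_2\ell, \tag{3}
$$
evaluated at $s_1=s_2=t$ as $v\downarrow t$ (Appendix A.4). To interpret the variance, take subjects who started treatment at the same time, and compare the hazard of those who continue at $t$ with that of those who stop at $t$. This hazard difference declines with the duration of treatment, and the initial rate of decline is the variance of the individual effect.

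**Remark 2.** If the marginal hazard is Markov, then $\ell$ is a sum of functions of $s_1$, $s_2$ and $v$ separately, and the variance in (3) is zero. For smooth models with $k\ge2$, this recovers the no-interaction conclusion of Knudsen et al. (2025, Theorem 1).

That theorem is also stated for absorbing treatments, and there it fails. Take $k=1$, $Z$ uniform on $[0,1]$, $h(t,0,z)=z$ and $h(t,1,z)=1$. The treated have hazard 1 whatever their history, and the untreated have only one possible history. Both Markov properties hold, yet $\Delta=1-Z$ is not constant. The gap in their argument is the step in which the fixed function $h(t,a,\cdot)$ is allowed to range over all test functions.

## 4 Other summaries of the effect distribution

Theorem 1 reduces questions about identification to questions about the classical moment problem. We call a functional of $\mu_t$ *identified* if it takes the same value in any two $k$-equivalent models of the class. The Wasserstein distance $W_1(\mu,\mu')$ is the supremum of $\int f\,d(\mu-\mu')$ over 1-Lipschitz functions $f$.

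**Corollary 1.** *In either class, with $M$ as in Theorem 1, the following hold.*

1. *A functional of $\mu_t$ is identified if and only if it is a function of the first $M$ moments. In particular, neither the median effect nor the proportion harmed, $\mu_t((0,\infty))$, is identified for any finite $k$.*
2. *The supremum of $W_1(\mu,\mu')$ over indistinguishable pairs supported on $[-L,L]$ lies between*
$$
\frac{2L}{M+1}\quad\text{and}\quad\frac{\pi L}{M+1}.
$$
3. *Every distribution with at most $r$ atoms is distinguishable from all other distributions if and only if $2r\le M$.*

The proof is in Appendix C. By the second statement, the worst-case ambiguity is of order $L/k^2$ in the smooth class and $L/k$ in the right-continuous class.

The third statement concerns populations made up of a few response types. In the smooth class, $k$ switches recover about $k^2/8$ effect values and their frequencies, without assuming in advance that the distribution is discrete. Taking $r=1$ shows that, given the conditional Markov property, the absence of interaction can be verified precisely when $k\ge2$.

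## 5 Two populations that one treatment course cannot separate

Let the frailty be a pair $z=(c,c')$, and let
$$
h(t,0,z)=3,\qquad h(t,1,z)=\frac{c}{1+ct}+\frac{c'}{1+c't}.
$$
The individual effect at baseline is $c+c'-3$. Table 2 defines two populations.

| $(c,c')$ | $(0,1)$ | $(0,2)$ | $(0,3)$ | $(1,2)$ | $(1,3)$ | $(2,3)$ |
|---|---|---|---|---|---|---|
| Effect at $t=0$ | $-2$ | $-1$ | $0$ | $0$ | $1$ | $2$ |
| Population I | $1/8$ | $0$ | $3/8$ | $3/8$ | $0$ | $1/8$ |
| Population II | $0$ | $1/2$ | $0$ | $0$ | $1/2$ | $0$ |

*Table 2: Two frailty distributions that give 2-equivalent models.*

For treatment on $[s_1,s_2)$, the survival probability is
$$
S(v\mid s_1,s_2)=e^{-3(v-s_2+s_1)}E(R_cR_{c'}),\qquad R_x=\frac{1+xs_1}{1+xs_2}.
$$
The map $x\mapsto R_x$ is constant or a Möbius transformation. In the latter case it preserves the cross-ratio of $0,1,2,3$, so in both cases
$$
3(R_0-R_2)(R_1-R_3)=4(R_0-R_3)(R_1-R_2).
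$$
Expanding gives
$$
R_0R_1+3R_0R_3+3R_1R_2+R_2R_3=4R_0R_2+4R_1R_3 .
$$
After division by 8, this says that the two populations have the same survival function for every start and stop time.

In both populations the baseline effect has mean 0, variance 1 and third moment 0, as Theorem 1 requires. The fourth moments are 4 and 1. At baseline, treatment leaves the hazard unchanged for three quarters of Population I and raises it for one eighth. In Population II it changes everyone's hazard and raises it for one half. No study with a single treatment course can detect this difference, whatever its size. By Theorem 1, a study that also allows treatment to be restarted can.

## 6 Discussion

We have determined what a limited number of treatment switches identifies about the distribution of individual effects on the hazard. The answer is a finite list of moments, whose length is linear in the number of switches when hazards may jump and quadratic when they are smooth. The history dependence that invalidates a current-treatment Cox model is therefore informative in its own right.

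The conditional Markov property is essential to this interpretation. If treatment has carry-over effects, the expressions in (3) mix carry-over with heterogeneity. The property is refutable when $k\ge2$, since the variance in (3) must be non-negative, but a non-negative value does not establish it.

Our results concern identification and not estimation. The higher moments are obtained from high-order derivatives at closely spaced switching times, and we expect them to be difficult to estimate. Also, Theorem 1 describes what is identified throughout a model class. At a particular observed distribution, the set of compatible effect distributions may be smaller than the set with the given moments.

Finally, we have treated the two extremes of regularity. For hazards with a fixed finite number of bounded derivatives, the number of identified moments lies between the two rows of Table 1. We do not know its value in general.

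## References

Abbring, J. H., & van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica*, 71, 1491–1517.

Andersen, P. K., Borgan, Ø., Gill, R. D., & Keiding, N. (1993). *Statistical models based on counting processes*. Springer.

Berele, A., & Regev, A. (1987). Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Advances in Mathematics*, 64, 118–175.

Botosaru, I., & Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Brinch, C. N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory*, 23, 349–354.

Cheney, E. W. (1966). *Introduction to approximation theory*. McGraw-Hill.

Didelez, V. (2008). Graphical models for marked point processes based on local independence. *Journal of the Royal Statistical Society B*, 70, 245–264.

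Elbers, C., & Ridder, G. (1982). True and spurious duration dependence: The identifiability of the proportional hazard model. *Review of Economic Studies*, 49, 403–409.

Gaure, S., Røed, K., van den Berg, G. J., & Zhang, T. (2010). Estimation of heterogeneous treatment effects on hazard rates. IZA Discussion Paper 4794.

Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *American Journal of Mathematics*, 79, 87–120.

Hermann, P., & Holzmann, H. (2025). Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245.

Hernán, M. A., Brumback, B., & Robins, J. M. (2000). Marginal structural models to estimate the causal effect of zidovudine on the survival of HIV-positive men. *Epidemiology*, 11, 561–570.

Itzykson, C., & Zuber, J.-B. (1980). The planar approximation. II. *Journal of Mathematical Physics*, 21, 411–421.

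Karlin, S., & Studden, W. J. (1966). *Tchebycheff systems*. Interscience.

Knudsen, M. B., Gabriel, E. E., Martinussen, T., Rytgaard, H. C. W., & Sjölander, A. (2025). On the limitations of causal inference with current-treatment Cox models. arXiv:2504.01524.

Kong, W., & Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45, 2218–2247.

Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Post, R. A. J., van den Heuvel, E. R., & Putter, H. (2024). Bias of the additive hazard model in the presence of causal effect heterogeneity. *Lifetime Data Analysis*, 30, 383–403.

Sjölander, A. (2020). A cautionary note on extended Kaplan–Meier curves for time-varying covariates. *Epidemiology*, 31, 517–522.

Stembridge, J. R. (1985). A characterization of supersymmetric polynomials. *Journal of Algebra*, 95, 439–444.

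Vaupel, J. W., & Zhang, Z. (2010). Attrition in heterogeneous cohorts. *Demographic Research*, 23, 737–748.

## Appendix A Identification of the moments

Here we prove $1\Rightarrow2$ in Theorem 1. The denominator of (1) is the never-treat survival probability, which is determined by $S$. It therefore suffices to show that $S$ determines $E\{e^{-H_0(t)}\Delta(t)^j\}$ for $1\le j\le M$.

### A.1 The right-continuous class

Fix $j\le k$ and use histories with $j$ switches, whose final treatment level is $b_j=\sum_{i\le j}\varepsilon_i$. For small $\eta>0$, let $t_i=t+i\eta$. Every choice of $s_i\in\{t_{i-1},t_i\}$, $i=1,\dots,j$, is ordered. Taking the difference of $S(t_j\mid s_1,\dots,s_j)$ between these two values in each argument, and dividing by $\eta^j$, gives
$$
E\left\{e^{-H_{b_j}(t_j)}\prod_{i=1}^j\frac{e^{\varepsilon_iD(t_i)}-e^{\varepsilon_iD(t_{i-1})}}{\eta}\right\}.
$$
Since $\Delta$ is bounded and right-continuous, the $i$th factor converges boundedly to $\varepsilon_i\Delta(t)e^{\varepsilon_iD(t)}$ as $\eta\downarrow0$. Since $H_{b_j}-b_jD=H_0$, the expectation converges to
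$$
\varepsilon_1\cdots\varepsilon_j\,E\{e^{-H_0(t)}\Delta(t)^j\}. \qquad\square
$$

### A.2 Signed power sums

For variables $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_n)$, let
$$
p_r=\sum_{i=1}^m x_i^r-\sum_{l=1}^n y_l^r .
$$
The next lemma follows from the theory of supersymmetric polynomials (Stembridge, 1985; Berele & Regev, 1987). We include a short proof.

**Lemma 1.** *If $1\le j<(m+1)(n+1)$, the polynomials $\prod_rp_r^{\alpha_r}$, indexed by the non-negative integer sequences $\alpha$ with $\sum_r r\alpha_r=j$, are linearly independent.*

*Proof.* Suppose that a linear combination vanishes. Let $F_q$ be the same combination formed with $m+q$ variables $x_i$ and $n+q$ variables $y_l$. Each $F_q$ is homogeneous of degree $j$, and $F_0=0$.

Suppose $F_q=0$. Setting $x_i=y_l$ in $F_{q+1}$ removes these two variables from every $p_r$, and leaves $F_q$ in the remaining variables. Hence $F_{q+1}$ is divisible by $\prod_{i,l}(x_i-y_l)$. This product has degree $(m+q+1)(n+q+1)>j$, so $F_{q+1}=0$.

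By induction $F_j=0$. Set $y=0$ in $F_j$. The first $j$ ordinary power sums in at least $j$ variables are algebraically independent, so all coefficients of the combination are zero. $\square$

### A.3 The smooth class

Fix $v\in(t,\tau]$ and $0\le u_1\le\dots\le u_k$, and put $s_i=t+\eta u_i$ for small $\eta>0$. By (2),
$$
S(v\mid s)=E\Big\{W_v\exp\Big(\sum_i\varepsilon_i\big[D(t+\eta u_i)-D(t)\big]\Big)\Big\},\qquad W_v=e^{-H_b(v)+bD(t)}.
$$
Let $\delta_r=D^{(r)}(t)/r!$, so that $\delta_1=\Delta(t)$. Let $p_r(u)=\sum_i\varepsilon_iu_i^r$, which is the signed power sum with $m$ positive and $n$ negative terms. The exponent equals
$$
\sum_{r\le j}\delta_rp_r(u)\eta^r+O(\eta^{j+1}),
$$
uniformly in $Z$. The coefficient of $\eta^j$ in the expansion of $S(v\mid s)$ is therefore
$$
\sum_{\alpha:\ \sum_r r\alpha_r=j}E\Big\{W_v\prod_r\frac{\delta_r^{\alpha_r}}{\alpha_r!}\Big\}\prod_rp_r(u)^{\alpha_r}. \tag{4}
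$$
The function $S$ determines (4) on the cone of ordered $u$. This cone has non-empty interior, so $S$ determines (4) as a polynomial in $u$.

For $j\le M=(m+1)(n+1)-1$, Lemma 1 shows that each expectation in (4) is determined. Taking $\alpha_1=j$ gives $E\{W_v\Delta(t)^j\}$. Finally, $W_v\to e^{-H_0(t)}$ boundedly as $v\downarrow t$. $\square$

### A.4 The formulas in Remark 1

For $k=2$, let $E_*$, $\operatorname{Cov}_*$ and $\kappa_*$ denote expectation, covariance and third joint cumulant when $Z$ is reweighted in proportion to $e^{-H_0(v)+D(s_1)-D(s_2)}$. Write $\Delta_i=\Delta(s_i)$ and $\Delta_i'=\Delta'(s_i)$. Differentiation under the expectation gives $\partial_1\ell=E_*\Delta_1$ and $\partial_1\partial_2\ell=-\operatorname{Cov}_*(\Delta_1,\Delta_2)$, and then
$$
\begin{aligned}
\partial_1^2\partial_2\ell&=-\operatorname{Cov}_*(\Delta_1',\Delta_2)-\kappa_*(\Delta_1,\Delta_1,\Delta_2),\\
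\partial_1\partial_2^2\ell&=-\operatorname{Cov}_*(\Delta_1,\Delta_2')+\kappa_*(\Delta_1,\Delta_2,\Delta_2).
\end{aligned}
$$
At $s_1=s_2=t$ the two covariances in the display coincide, and as $v\downarrow t$ the weight tends to that in (1). This proves (3).

## Appendix B Constructing equivalent models

Here we prove $2\Rightarrow1$ in Theorem 1. Fix $L>0$ such that $\mu$ and $\mu'$ are supported on $[-L,L]$.

In both constructions we specify a function $\Delta$ with $|\Delta|\le K$ for a constant $K$, and define non-negative hazards by
$$
h(u,b,z)=K,\qquad h(u,1-b,z)=K+(1-2b)\Delta(u,z). \tag{5}
$$
The individual effect is then $\Delta$, and (2) becomes
$$
S(v\mid s)=e^{-Kv}\,E\exp\Big(\sum_i\varepsilon_iD(s_i)\Big). \tag{6}
$$
We will always have $D(t)=0$. Then $H_0(t)=Kt$ is constant, so $\mu_t$ is simply the distribution of $\Delta(t,Z)$.

### B.1 The right-continuous class

Let $\varepsilon=\varepsilon_k$. Let $X$ be the right-continuous Markov process on $[-L,L]$ that jumps from $x$ to $-x$ at rate $(L+\varepsilon x)/2\ge0$. Its generator is
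$$
(Gf)(x)=\tfrac12(L+\varepsilon x)\{f(-x)-f(x)\}.
$$
Take $Z$ to be the path of $X$. Put $\Delta(u,Z)=0$ for $u<t$ and $\Delta(u,Z)=X(u-t)$ for $u\ge t$, and use (5) with $K=L$. This model is in the right-continuous class, and $\mu_t$ is the distribution of $X(0)$, which we are free to choose.

Let $u_0=0$ and $u_i=\max(s_i-t,0)$. Summation by parts gives
$$
\sum_{i=1}^k\varepsilon_iD(s_i)=\sum_{i=1}^k\theta_i\int_{u_{i-1}}^{u_i}X(w)\,dw,\qquad
\theta_i=\sum_{l=i}^k\varepsilon_l=\begin{cases}\varepsilon,&k-i\text{ even},\\0,&k-i\text{ odd}.\end{cases}
$$
Let $G_i=G+\theta_ix$, where $x$ acts by multiplication. These are bounded operators on $C[-L,L]$. By the Feynman–Kac formula for the two-state chain on $\{x,-x\}$, the expectation in (6) conditional on $X(0)=x$ is
$$
q_s(x)=\big(e^{(u_1-u_0)G_1}\cdots e^{(u_k-u_{k-1})G_k}\,1\big)(x).
$$

On monomials we have
$$
\begin{array}{lll}
Gx^j=0, & (G+\varepsilon x)x^j=\varepsilon x^{j+1}, & j\text{ even},\\[2pt]
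Gx^j=-Lx^j-\varepsilon x^{j+1},\quad & (G+\varepsilon x)x^j=-Lx^j, & j\text{ odd}.
\end{array}
$$
Let $\Pi_j$ be the space of polynomials of degree at most $j$. The display shows that $\Pi_j$ is invariant under $G$ when $j$ is even, and under $G+\varepsilon x$ when $j$ is odd. Hence $\Pi_{k-i+1}$ is invariant under $G_i$, and so under its exponential.

Starting from $1\in\Pi_1$ and applying the exponentials from right to left, we pass through $\Pi_1\subset\Pi_2\subset\dots\subset\Pi_k$. Thus $q_s\in\Pi_k$. Since
$$
S(v\mid s)=e^{-Lv}\int q_s\,d\mu_t,
$$
two initial distributions with the same first $k$ moments give $k$-equivalent models. $\square$

### B.2 Elementary pairs

Let $N=M+1$ and take nodes $x_0<\dots<x_N$. The signed measures on these nodes that annihilate $\Pi_{N-1}$ are the multiples of the divided difference. Its weights $1/\prod_{l\ne i}(x_i-x_l)$ are non-zero and alternate in sign.

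Consequently, there is exactly one pair of probability distributions with the same first $N-1$ moments such that one is carried by the even-indexed nodes and the other by the odd-indexed nodes. We call this pair, in either order, *elementary*. The following is a standard type of extreme point argument for moment problems (Karlin & Studden, 1966).

**Lemma 2.** *Let $\mathcal Q$ be the set of pairs of probability distributions on $[-L,L]$ with the same first $N-1$ moments. Then $\mathcal Q$ is the weakly closed convex hull of the elementary pairs with nodes in $[-L,L]$ and the pairs of two equal point masses in $[-L,L]$.*

*Proof.* The set $\mathcal Q$ is convex and weakly compact. By the Krein–Milman theorem, it suffices to show that every extreme point $(\mu,\mu')$ has one of the stated forms.

If $\mu\wedge\mu'\neq0$, splitting off this common part shows that extremality forces $\mu=\mu'$. This distribution must then be a point mass.

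Otherwise $\mu$ and $\mu'$ are mutually singular. Suppose that the support of $\mu+\mu'$ has at least $N+2$ points, and choose $N+2$ disjoint Borel sets of positive $(\mu+\mu')$-measure. Some non-zero linear combination $f$ of their indicators satisfies the $N+1$ equations
$$
\int f\,d\mu=0,\qquad \int x^jf\,d(\mu-\mu')=0,\quad j=0,\dots,N-1.
$$
For small $\eta>0$, the two pairs $((1\pm\eta f)\mu,(1\pm\eta f)\mu')$ are distinct members of $\mathcal Q$ with average $(\mu,\mu')$. This is a contradiction.

Hence $\mu-\mu'$ has at most $N+1$ support points. A non-zero signed measure annihilating $\Pi_{N-1}$ cannot have fewer, so the pair is elementary. $\square$

### B.3 A signed measure with vanishing moments in each coordinate

For the rest of Appendix B, let $N=(m+1)(n+1)$ and $B=3(m+1)L$. For a vector $y$, write $V(y)=\prod_{i<j}(y_j-y_i)$ for its Vandermonde product. For $\xi=(\xi_0,\dots,\xi_n)$, write $\xi_{-l}$ for the vector with $\xi_l$ removed.

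We use the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980). Let $\theta,y\in\mathbb R^N$ each have distinct entries. Let $U$ be Haar distributed on the $N\times N$ unitary matrices, and let $\zeta$ be the diagonal of $U\operatorname{diag}(y)U^*$. Then
$$
E\,e^{\theta\cdot\zeta}=C_N\,\frac{\det\big[e^{\theta_ry_j}\big]_{r,j=1}^N}{V(\theta)V(y)},\qquad C_N=\prod_{j=1}^{N-1}j!. \tag{7}
$$

**Lemma 3.** *Let $-L\le x_0<\dots<x_N\le L$. There are non-zero finite positive measures $\rho_0,\dots,\rho_N$ on $[-B,B]^{n+1}$, with $\rho_i$ carried by the hyperplane $\{\xi_0+\dots+\xi_n=x_i\}$, such that $\rho=\sum_i(-1)^i\rho_i$ satisfies*
$$
\int p(\xi_l)f(\xi_{-l})\,d\rho(\xi)=0
$$
*for every $l\in\{0,\dots,n\}$, every $p\in\Pi_m$ and every continuous $f$.*

*Proof.* Put
$$
w_j=\frac1N\sum_{i=0}^Nx_i-x_j,\qquad j=0,\dots,N,
$$
so that $|w_j|\le3L$. Let $y^{(i)}\in\mathbb R^N$ be the vector $w$ with $w_i$ removed, and let $\zeta^{(i)}$ be the corresponding random diagonal in (7).

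Each entry of $\zeta^{(i)}$ is a convex combination of the $w_j$ and so lies in $[-3L,3L]$. The entries sum to the trace, $\sum_{j\ne i}w_j=x_i$. The numbers $V(y^{(i)})$ all have the same sign, because every $y^{(i)}$ is strictly decreasing.

Consider the entire function
$$
\Phi(\theta)=\sum_{i=0}^N(-1)^i\,|V(y^{(i)})|\;E\,e^{\theta\cdot\zeta^{(i)}}.
$$
Put $\theta_0=0$. For distinct real $\theta_1,\dots,\theta_N$, formula (7) and Laplace expansion along row 0 give
$$
\Phi(\theta)=\pm C_N\,\frac{\det\big[e^{\theta_rw_j}\big]_{r,j=0}^N}{V(\theta_1,\dots,\theta_N)}.
$$
If $\theta_r=0$ for some $r\ge1$, two rows of the determinant coincide. By continuity, $\Phi$ vanishes on each real coordinate hyperplane. Its power series is therefore divisible by $\theta_1\cdots\theta_N$.

Split the $N$ coordinates into $n+1$ groups of size $m+1$. Let $\xi^{(i)}_l$ be the sum of the entries of $\zeta^{(i)}$ in group $l$, and let $\rho_i$ be $|V(y^{(i)})|$ times the distribution of $\xi^{(i)}$. These measures have the stated supports.

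The transform $\int e^{\vartheta\cdot\xi}\,d\rho$ is $\Phi$ evaluated with each $\vartheta_l$ repeated $m+1$ times. It is thus divisible by $\vartheta_l^{m+1}$. Differentiating at $\vartheta_l=0$ gives
$$
\int\xi_l^{\,j}\,e^{\vartheta_{-l}\cdot\xi_{-l}}\,d\rho=0,\qquad j=0,\dots,m.
$$
By the Stone–Weierstrass theorem, the exponentials span a dense subspace of the continuous functions of $\xi_{-l}$ on the cube. The claim follows. $\square$

### B.4 The smooth class

We define one family of hazards and then vary only the frailty distribution. Let $\gamma_l=(2B+1)(l-n/2)$ for $l=0,\dots,n$, and let the frailty $c=(c_0,\dots,c_n)$ take values in
$$
\mathcal C=\gamma+[-B,B]^{n+1}.
$$
On $\mathcal C$ we have $c_0<\dots<c_n$, so $V(c)>0$. Write $\sigma(c)=\sum_lc_l$, and note that $\sigma(\gamma)=0$.

Choose $\omega\ge2\max\{|c_l|:c\in\mathcal C,\ 0\le l\le n\}$ such that $\omega t$ is an integer multiple of $2\pi$. Define
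$$
\phi(u)=\frac{\sin(\omega(u-t))}{\omega},\qquad D(u,c)=\sum_{l=0}^n\log\{1+c_l\phi(u)\},\qquad \Delta(u,c)=\partial_uD(u,c).
$$
Since $|c_l\phi|\le\tfrac12$, the hazards (5) with $K=\sup|\Delta|$ are real analytic in time and belong to the smooth class. Moreover, $D(0,c)=D(t,c)=0$ and $\Delta(t,c)=\sigma(c)$.

If the frailty has distribution $\nu$ on $\mathcal C$, then $\mu_t$ is the image $\sigma_\#\nu$ of $\nu$ under $\sigma$. By (6),
$$
S(v\mid s)=e^{-Kv}\int\prod_{l=0}^nR_s(c_l)\,d\nu(c), \tag{8}
$$
where
$$
R_s(x)=\frac{P_s(x)}{Q_s(x)}=\frac{\prod_{i\text{ odd}}\{1+x\phi(s_i)\}}{\prod_{i\text{ even}}\{1+x\phi(s_i)\}}.
$$
The essential point is that $P_s\in\Pi_m$ and $Q_s\in\Pi_n$ for every choice of switching times.

Let $\mathcal P$ be the set of pairs $(\sigma_\#\nu,\sigma_\#\nu')$, where $\nu$ and $\nu'$ are probability distributions on $\mathcal C$ giving the same function (8). Every pair in $\mathcal P$ is indistinguishable at time $t$. The set $\mathcal P$ is convex. It is also weakly compact, because $\mathcal C$ is compact and $\sigma$ and the integrands in (8) are continuous. Taking $\nu=\nu'$ to be a point mass shows that $\mathcal P$ contains every pair of equal point masses in $[-L,L]$. By Lemma 2, it remains to show that $\mathcal P$ contains the elementary pairs.

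Fix nodes $x_0<\dots<x_N$ in $[-L,L]$. Translate the measures of Lemma 3 by $\gamma$, keeping their names. Then $\rho_i$ is carried by $\{c\in\mathcal C:\sigma(c)=x_i\}$, and the conclusion of the lemma still holds. We claim that
$$
\int V(c)\prod_{l=0}^nR_s(c_l)\,d\rho(c)=0\qquad\text{for all } s. \tag{9}
$$

To prove this, we use the determinant from Cauchy's rational interpolation problem. Since $Q_s\ne0$, it can be extended to a basis $q_0=Q_s,q_1,\dots,q_n$ of $\Pi_n$. The Vandermonde product $V(c)=\det[c_l^{\,j}]_{l,j=0}^n$ is a constant multiple of $\det[q_j(c_l)]_{l,j=0}^n$. The integrand in (9) is therefore a constant multiple of
$$
\det\big[q_j(c_l)R_s(c_l)\big]_{l,j=0}^n .
$$
Column 0 of this matrix has entries $P_s(c_l)$. Expanding along that column expresses the determinant as
$$
\sum_{l=0}^nP_s(c_l)f_l(c_{-l})
$$
with continuous functions $f_l$. Each term integrates to zero by Lemma 3, which proves (9).

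When all $s_i=0$ we have $R_s=1$. Hence (9) shows that the non-zero positive measures
$$
V(c)\sum_{i\text{ even}}d\rho_i(c)\qquad\text{and}\qquad V(c)\sum_{i\text{ odd}}d\rho_i(c)
$$
have the same total mass. Dividing by this mass gives probability distributions $\nu$ and $\nu'$, and by (8) and (9) the two resulting models are $k$-equivalent.

By Appendix A.3, $\sigma_\#\nu$ and $\sigma_\#\nu'$ have the same first $N-1$ moments. The first is carried by the even-indexed nodes and the second by the odd-indexed nodes, so they form the elementary pair. Exchanging $\nu$ and $\nu'$ gives the other order. This completes the proof of Theorem 1. $\square$

## Appendix C Proof of Corollary 1

Let $N=M+1$, with $M$ the value for the class under consideration.

*Statement 1.* The characterization follows directly from Theorem 1. The two members of an elementary pair have disjoint finite supports, so their lower medians differ. If the nodes satisfy $x_{N-1}\le0<x_N$, exactly one member gives positive probability to $(0,\infty)$.

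*Statement 2.* For the lower bound, take the elementary pair with equally spaced nodes $x_i=-L+2Li/N$. The distance to the set of even-indexed nodes is a 1-Lipschitz function. It equals zero on one support and is at least $2L/N$ on the other, so $W_1\ge2L/N$.

For the upper bound, we use the usual moment-matching argument, as in Kong and Valiant (2017). Jackson's theorem states that every 1-Lipschitz function on $[-L,L]$ is within uniform distance $\pi L/(2M+2)$ of a polynomial of degree at most $M$ (Cheney, 1966, Chapter 4). That polynomial has the same integral under both distributions, so $W_1\le\pi L/(M+1)$.

*Statement 3.* Suppose that $\mu$ has atoms $x_1,\dots,x_{r'}$ with $r'\le r$ and $2r\le M$, and that $\mu'$ is indistinguishable from $\mu$. The non-negative polynomial $\prod_i(x-x_i)^2$ has degree at most $M$, so it integrates to zero under $\mu'$. Hence $\mu'$ is carried by the same atoms. The moments of orders $0,\dots,r'-1$ then determine the weights, so $\mu'=\mu$.

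If instead $2r>M$, the odd-indexed member of an elementary pair has $\lfloor M/2\rfloor+1\le r$ atoms, and by Theorem 1 it is indistinguishable from the other member. $\square$
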